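# Metric Subregularity and Unrestricted Iterations of Averaged Piecewise Linear Mappings: the Critical Codimension is Three

Claude

*Autonomous unpublished manuscript*

A piecewise linear mapping is linear up to finitely many dimensions, and it is metrically subregular exactly when its linear part has closed range. We show that the same condition governs the norm convergence of iterations performed in an arbitrary order. Consider finitely many averaged piecewise linear mappings on a real Hilbert space with a common fixed point. If the residual mapping of every subfamily has the L-closed range property, then every orbit has finite length, even after adding projections onto finitely many polyhedra through one common fixed point. Otherwise there is an affine subspace of codimension at most three, containing all common fixed points, such that after adding its projection some orbit does not converge in norm. The number three is optimal: products of a positive self-adjoint contraction without nonzero fixed vectors and the projection onto a subspace of codimension at most two always converge strongly. In particular, any two closed subspaces with nonclosed sum are completed by a subspace of codimension three to a counterexample to the Amemiya–Ando conjecture.

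*Keywords:* Piecewise linear mapping, metric subregularity, closed range, products of projections.

*2020 Mathematics Subject Classification:* 47H09, 49J53, 46C05, 90C25.

## 1. Introduction

A mapping between Banach spaces is *piecewise linear* if its domain is covered by finitely many convex polyhedra, on each of which it agrees with a continuous affine mapping. In finite dimensions such mappings are metrically subregular, by Robinson's theorem [15]. Zheng, Sun and Tang [17] proved that in general they are metrically subregular if and only if they have the L-closed range property (see Section 2).

A principal use of metric subregularity is to prove convergence of algorithms. Under suitable assumptions it is also necessary for linear convergence [12]. For norm convergence alone it looks superfluous, since the powers of an averaged linear operator $T$ converge strongly whether or not $I-T$ has closed range. We show that it becomes necessary once three linear equations may be added to the problem and the order of the steps is free.

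Let $H$ be a real Hilbert space, and let $P_C$ denote the metric projection onto a nonempty closed convex set $C$. An *orbit* of a family of self-mappings of $H$ is a sequence $(x_n)$ in which each $x_{n+1}$ is the image of $x_n$ under some member of the family. The order is arbitrary, and a member need not be used infinitely often. The *length* of the orbit is $\sum_n\|x_{n+1}-x_n\|$.

For the projections onto finitely many closed subspaces $U_i$, Amemiya and Ando [1] proved that all orbits converge weakly. Norm convergence holds for two subspaces (von Neumann [13]) and for subspaces that all have finite codimension (see [8] for estimates). It also holds when all the sums $\sum_{i\in J}U_i^\perp$ are closed (Bauschke [2]; see [4] for nonlinear mappings). In this last case orbits have finite length [6], a result recently revisited for polyhedral cones [5].

The conjecture that norm convergence always holds was refuted by Paszkiewicz [14] with five subspaces, and by Kopecká and Müller [10] with three; see also [11]. Kopecká [9] linked such divergence to the slow convergence of cyclic products. To our knowledge, no example has been given in which one of the three subspaces has finite codimension.

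Let $G_1,\dots,G_m$ be averaged piecewise linear self-mappings of $H$ whose set $F$ of common fixed points is nonempty. For nonempty $J\subset\{1,\dots,m\}$ define the residual mapping
$$R_J:H\to H^J,\qquad R_J(x):=(x-G_i(x))_{i\in J}.$$
We prove that the following properties are equivalent (Theorem 3.1).

(i) Every $R_J$ has the L-closed range property.

(ii) Every $R_J$ is metrically subregular at some point of its graph.

(iii) For all convex polyhedra $C_1,\dots,C_k$ with $F\cap C_1\cap\dots\cap C_k\neq\emptyset$, every orbit of $\{G_1,\dots,G_m,P_{C_1},\dots,P_{C_k}\}$ has finite length.

(iv) For every closed affine subspace $L\supset F$ of codimension at most three, every orbit of $\{G_1,\dots,G_m,P_L\}$ converges in norm.

The main implication is (iv)⇒(i). Note that the equations defining $L$ are redundant, as every common fixed point satisfies them.

We also prove that "three" cannot be replaced by "two". If $T$ is self-adjoint, $0\le T\le I$, $T$ has no nonzero fixed vector and $L$ is a closed subspace of codimension at most two, then every orbit of $\{T,P_L\}$ converges in norm (Theorem 3.3). For subspaces these results give a converse of Bauschke's theorem and a sharp form of the Kopecká–Müller theorem (Corollaries 3.4 and 3.5).

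The proof of (i)⇒(iii) combines [17] with the induction used in [2, 6]. The divergent orbits use two known devices: a vector is moved along quarter circles by many small projections [7, 14], and nested projections are approximated by high powers of an operator [10, 14]. There are two new ingredients. Lemma 2.4 extracts all the required projections from a single subspace of codimension three. Lemma 2.5 is an inequality for monotone paths of $2\times2$ matrices which shows that this is impossible in codimension two.

## 2. Preliminaries

A mapping $R:X\to Y$ is *metrically subregular* at $(\bar x,R(\bar x))$ if, for some $\kappa>0$,
$$d(x,R^{-1}(R(\bar x)))\le\kappa\|R(x)-R(\bar x)\|\quad\text{for all }x\text{ near }\bar x.$$
Let $R$ be a piecewise linear mapping between Banach spaces. By [18] (see [17, Lemma 2.3]) there are a closed subspace $X_1$ of finite codimension and a continuous linear operator $S:X_1\to Y$ with
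$$R(x+h)=R(x)+Sh\qquad\forall (x,h)\in X\times X_1 .$$
One says that $R$ has the *L-closed range property* if $S(X_1)$ is closed. This does not depend on the choice of $(X_1,S)$ [17, Proposition 3.1]. The next lemma is part of [17, Theorem 3.3].

**Lemma 2.1.** *For a piecewise linear mapping $R:X\to Y$ between Banach spaces, the following are equivalent.*

(a) *$R$ has the L-closed range property.*

(b) *$R$ is metrically subregular at some point of its graph.*

(c) *For each $y\in R(X)$ and each bounded set there is $\kappa>0$ such that $d(x,R^{-1}(y))\le\kappa\|y-R(x)\|$ on that set.*

A mapping $G:H\to H$ is *averaged* if $G=(1-\alpha)I+\alpha G_0$ with $\alpha\in(0,1)$ and $G_0$ nonexpansive. We use the following standard facts [3]. If $G$ is averaged, then $I-G$ is monotone and there is $\beta>0$ with
$$\|G(x)-z\|^2\le\|x-z\|^2-\beta\|x-G(x)\|^2\qquad\forall (x,z)\in H\times\operatorname{Fix}G.\tag{1}$$
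If $\operatorname{Fix}G\ne\emptyset$, then $G^n(x)$ converges weakly to a fixed point for each $x$. A composition of averaged mappings with a common fixed point is averaged, and its fixed points are the common ones.

Let $G_1,\dots,G_m$ be as in Section 1, and put $F_J:=R_J^{-1}(0)$ and $F_\emptyset:=H$. Fix a closed subspace $H_1$ of finite codimension and continuous linear operators $T_i:H_1\to H$ such that $G_i(x+h)=G_i(x)+T_ih$ for $x\in H$ and $h\in H_1$. Then
$$R_J(x+h)=R_J(x)+S_Jh,\qquad\text{where } S_Jh:=(h-T_ih)_{i\in J}.$$

**Lemma 2.2.** *Suppose that $S_J(H_1)$ is not closed, and let $G$ be the composition of the $G_i$, $i\in J$, in some order. Then there exist $z\in F_J$, $r>0$ and a closed subspace $H_0\subset H_1$, orthogonal to $F_J-z$, with the following properties.*

(a) *$G^n(z+w)\to z$ weakly for every $w\in H_0$ with $\|w\|\le r$.*

(b) *$\|G^n(x+h)-G^n(x)-h\|\le nm\|S_Jh\|$ for all $x\in H$, $h\in H_0$ and $n\ge1$.*

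(c) *Every closed subspace of finite codimension in $H_0$ contains unit vectors $h$ with $\|S_Jh\|$ arbitrarily small.*

**Proof.** Let $K:=\ker S_J$, and let $Y_0$ be the span of $R_J(H_1^\perp)$, which is finite dimensional. Then $F_J+K=F_J$. Moreover $F_J$ is contained in the subspace $S_J^{-1}(Y_0)+H_1^\perp$, in which $K$ has finite codimension. Hence $F_J=K+C$, where $C:=F_J\cap K^\perp$ is a finite dimensional convex set. Take $z$ in the relative interior of $C$, and put
$$M:=K+\operatorname{span}(C-z),\qquad H_0:=H_1\cap M^\perp .$$
Thus $F_J-z$ is a neighborhood of $0$ in $M$.

(a) Choose $r>0$ so that the closed ball with center $z$ and radius $r$ meets only those polyhedral pieces of the $G_i$ which contain $z$. Let $\|w\|\le r$, $i\in J$ and $y:=(I-G_i)(z+w)$. Then $(I-G_i)(z+tw)=ty$ for $t\in(0,1]$. Monotonicity gives $\langle y,tw-u\rangle\ge0$ for all $u\in F_J-z$. Letting $t\to0$, we get $y\perp M$.

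So each $G_i$, $i\in J$, maps the intersection of the ball with $z+M^\perp$ into itself. The weak limit in (a) therefore belongs to $F_J\cap(z+M^\perp)=\{z\}$.

(b) We have $\|G_i(x+h)-G_i(x)-h\|\le\|S_Jh\|$ for $i\in J$. As the $G_i$ are nonexpansive, these errors at most add up under composition.

(c) Suppose that $S_J$ is bounded below on a closed subspace $H'$ of finite codimension in $H_0$. Since $H'+K$ has finite codimension in $H_1$, the space $S_J(H_1)$ is the sum of the closed subspace $S_J(H')$ and a finite dimensional one. It is then closed, a contradiction. □

Next we construct a model of the divergent orbit. Let $(v_j)$ be the unit vector basis of $\ell^2$. Let $V_j$ be the closed span of $\{v_i:i\ge j\}$, and put $Q_j:=P_{V_j}$.

**Lemma 2.3.** *Let $E:\ell^2\to\mathbb R^3$ be continuous and linear, let $k<k'$, and let $B$ be the restriction of $Q_{k'}P_{V_k\cap\ker E}$ to $V_{k'}$. Suppose that $w\in V_{k'}$ and $Ew=\kappa Ev_k$ with $\kappa>0$. Then, for all $\nu\in\mathbb R^3$ and all integers $N\ge1$,*
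$$\|B^Nw-w\|\le\kappa\sqrt N,\qquad \|B^NQ_{k'}E^*\nu\|\le\|Q_kE^*\nu\|/\sqrt N .$$

**Proof.** Let $\Pi:=Q_k-P_{V_k\cap\ker E}$, an orthogonal projection. On $V_{k'}$ the operator $B$ is self-adjoint, $0\le B\le I$, and $I-B=Q_{k'}\Pi$. Since $w-\kappa v_k\in V_k\cap\ker E$, we have $\langle (I-B)w,w\rangle=\|\Pi w\|^2\le\kappa^2$. The first estimate follows from $(1-t^N)^2\le N(1-t)$ on $[0,1]$.

The vector $Q_kE^*\nu$ lies in the range of $\Pi$, so $Q_{k'}E^*\nu=Q_{k'}\Pi\, Q_kE^*\nu$. The second estimate follows from
$$\|B^NQ_{k'}\Pi\|^2=\|B^N(I-B)B^N\|\le1/N.\qquad\square$$

**Lemma 2.4.** *There exist a closed subspace $L_0\subset\ell^2$ of codimension three, a unit vector $y_0$ and indices $j_k\to\infty$ such that the vectors $y_k:=Q_{j_k}P_{L_0}y_{k-1}$ satisfy $\|y_k\|\ge\frac12$ for all $k$.*

**Proof.** *Step 1: the subspace.* For $n\ge1$ put
$$\theta_n:=2^{-2^{n+1}},\qquad q_n:=n^2,\qquad \delta_n:=\theta_n^{1/(q_n+1)} .$$
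Then $\theta_{n+1}=\theta_n^2$ and $\delta_n\le\frac12$. Divide the basis $(v_j)$ into consecutive cycles. The $n$-th cycle consists of six consecutive *items*
$$a_n,\ \mathcal C_n,\ b_n,\ \mathcal A_n,\ c_n,\ \mathcal B_n .$$
Here $a_n,b_n,c_n$ are single basis vectors, and $\mathcal A_n,\mathcal B_n,\mathcal C_n$ are blocks of $q_n$ basis vectors.

Let $f_1,f_2,f_3$ be the standard basis of $\mathbb R^3$. Write $\theta,\delta,q$ for $\theta_n,\delta_n,q_n$, put $\varphi_l:=l\pi/(2q)$, and define $E$ on the $n$-th cycle as follows, where $1\le l\le q$.

| basis vector | image under $E$ |
|---|---|
| $a_n$ | $\theta^{11}f_1$ |
| $l$-th vector of $\mathcal C_n$ | $\delta^l(\theta^{4}\cos\varphi_l\,f_3+\theta^{20}\sin\varphi_l\,f_1)$ |
| $b_n$ | $\theta^{8}f_2$ |
| $l$-th vector of $\mathcal A_n$ | $\delta^l(\theta^{21}\cos\varphi_l\,f_1+\theta^{9}\sin\varphi_l\,f_2)$ |
| $c_n$ | $\theta^{6}f_3$ |
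| $l$-th vector of $\mathcal B_n$ | $\delta^l(\theta^{11}\cos\varphi_l\,f_2+\theta^{7}\sin\varphi_l\,f_3)$ |

Call the power of $\theta$ that accompanies $f_i$ in an item its *$i$-th weight*. List the exponents of the successive $i$-th weights in the $n$-th cycle, followed by the first one of the next cycle. We obtain
$$11,20,21,22\ \ (i=1),\qquad 8,9,11,16\ \ (i=2),\qquad 4,6,7,8\ \ (i=3).$$
Each list is strictly increasing, and $\sum_{l\ge1}\delta^l\le1$. Consequently, if an item in the $n$-th or a later cycle has $i$-th weight $\omega$, then
$$\sum_{v_j\text{ after this item}}|(Ev_j)_i|\le2\theta_n\omega.\tag{2}$$
In particular $E$ extends to a continuous linear operator from $\ell^2$ onto $\mathbb R^3$. Let $L_0:=\ker E$.

*Step 2: each block produces a quarter turn.* Assign to each block a pair $(p,p')$ of basis vectors and a number $\mu\le\theta$:
$$\mathcal C_n:\ (c_n,a_{n+1}),\ \mu=\theta^2;\qquad \mathcal B_n:\ (b_{n+1},c_{n+1}),\ \mu=\theta^5;\qquad \mathcal A_n:\ (a_{n+2},b_{n+2}),\ \mu=\theta^{23}.$$
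Fix a block $u_1,\dots,u_q$ and write $Eu_l=\delta^l(\omega\cos\varphi_l\,f_i+\omega'\sin\varphi_l\,f_{i'})$. The table shows that
$$Ep=\mu\omega f_i,\qquad Ep'=\mu\omega'f_{i'} .$$
It also shows that the block precedes $p$, and that $(Ev_j)_{i'}=0$ for all $v_j$ between $p$ and $p'$. Put
$$w_l:=\cos\varphi_l\,p+\sin\varphi_l\,p',\qquad w_l^\perp:=-\sin\varphi_l\,p+\cos\varphi_l\,p'\qquad(0\le l\le q).$$

For $1\le l\le q$ we apply Lemma 2.3 with $v_k=u_l$, $v_{k'}=p$, $w=w_l$ and
$$\kappa=\mu\delta^{-l}\le\delta,\qquad \nu=\mu^{-1}\Big(-\frac{\sin\varphi_l}{\omega}f_i+\frac{\cos\varphi_l}{\omega'}f_{i'}\Big).$$
We have $\langle\nu,Eu_{l'}\rangle=\mu^{-1}\delta^{l'}\sin(\varphi_{l'}-\varphi_l)$, which vanishes for $l'=l$. Together with (2), applied to the block, this gives
$$\Theta:=\|Q_kE^*\nu\|\le\mu^{-1}(2\delta^{l+1}+4\theta),\qquad\text{so}\quad\kappa\Theta\le6\delta .$$
Applying (2) to $p$ and to $p'$, we get $\|Q_{k'}E^*\nu-w_l^\perp\|\le4\theta$. With $N:=\lceil\Theta/\kappa\rceil$, Lemma 2.3 yields
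$$\|B^Nw_l-w_l\|\le\sqrt{7\delta},\qquad\|B^Nw_l^\perp\|\le\sqrt{6\delta}+4\theta .$$
Since $w_{l-1}=\cos\varphi_1\,w_l-\sin\varphi_1\,w_l^\perp$ and $\theta\le\delta^2$, it follows that
$$\|B^Nw_{l-1}-w_l\|<2q^{-2}+7\sqrt\delta .\tag{3}$$

By von Neumann's theorem [13], the powers of $Q_kP_{L_0}$ converge strongly to $P_{V_k\cap L_0}$. As $Q_{k'}Q_k=Q_{k'}$, inequality (3) remains true when $B^N$ is replaced by a suitable finite product of the operators $Q_kP_{L_0}$ and $Q_{k'}P_{L_0}$.

Composing these products for $l=1,\dots,q$, we get a finite product of operators $Q_jP_{L_0}$ which sends $p$ to within
$$\varepsilon_n:=2/q_n+7q_n\sqrt{\delta_n}$$
of $p'$. All its indices $j$ belong to the $n$-th or later cycles.

*Step 3: the orbit.* Since $\sum_n\varepsilon_n<\infty$, there is $n_0\ge3$ with $3\sum_{n\ge n_0-2}\varepsilon_n\le\frac12$. Start from $y_0:=a_{n_0}$ and apply in turn the products belonging to
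$$a_{n_0}\to b_{n_0}\to c_{n_0}\to a_{n_0+1}\to\cdots .$$
After each product the orbit is within $\frac12$ of a unit vector. As $\|y_k\|$ is nonincreasing, $\|y_k\|\ge\frac12$ for all $k$. Each index is used only finitely often, so $j_k\to\infty$. □

The last lemma is needed for codimension two. Let $\Gamma(t)$, $t\ge0$, be a locally Lipschitz, nonincreasing path of positive definite symmetric $2\times2$ matrices with $\Gamma(0)=I$. A dot denotes the derivative in $t$, which exists almost everywhere. Put
$$\Lambda:=\Gamma_{11},\qquad\lambda:=\frac{\det\Gamma}{\Gamma_{11}},\qquad s:=\sqrt{\Lambda/\lambda},\qquad g:=-\dot\Lambda/\Lambda\ge0,$$
$$\bar s(t):=\max_{[0,t]}s,\qquad\Phi(t):=\int_0^tsg,\qquad D:=\bar s+10\,\Phi .$$
Completing the square gives
$$\langle\Gamma N,N\rangle=(\Gamma N)_1^2/\Lambda+\lambda N_2^2\qquad\forall N\in\mathbb R^2.\tag{4}$$

Given $\xi,\Delta\in\mathbb R^2$ and $t\ge 0$, let $N:=\Gamma^{-1}\xi$, $N':=N+\Delta$ and $e':=\langle\Gamma N',N'\rangle$. Define
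$$\ell:=\langle\Gamma N,N\rangle-e'=-2\langle\xi,\Delta\rangle-\langle\Gamma\Delta,\Delta\rangle,\qquad
\Psi:=\Big|\int_{N_2}^{N_2'}\sqrt{\Lambda\,(e'-\lambda b^2)^+}\,db\Big| .$$
We call $(\xi,\Delta)$ *admissible at $t$* if $\Psi\le D\ell$ at $t$. This implies $\ell\ge0$. In the application, $\ell$ is the loss of squared norm along a part of an orbit, and $\Psi$ measures how far the orbit has turned.

**Lemma 2.5.** (a) *The pairs $(\xi,0)$ and $(\xi,-\xi)$ are admissible at $0$.*

(b) *If $(\xi,\Delta)$ and $(\xi+\Gamma(t)\Delta,\tilde\Delta)$ are admissible at $t$, then so is $(\xi,\Delta+\tilde\Delta)$.*

(c) *A pair that is admissible at $t_0$ is admissible at every $t\ge t_0$.*

**Proof.** In (a) we have $\Psi=0$. In (b) the quantities $\ell$ add up. The quantity $\Psi$ is subadditive, because the final value of $e'$ is at most the intermediate one.

We prove (c). The function $\ell$ is nondecreasing in $t$, so $\ell\ge0$ for $t\ge t_0$. Let $d:=|\Delta_2|$. If $d=0$ then $\Psi=0$, so assume $d>0$. Substitute $b=N_2+\tau\Delta_2$ and evaluate the quadratic under the root at $\tau=0$ and $\tau=1$ by (4). This gives
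$$\Psi=d\int_0^1\sqrt{p(\tau)^+}\,d\tau,\qquad p(\tau)=(1-\tau)u+\tau a^2+c\,\tau(1-\tau),$$
where $u:=\xi_1^2-\Lambda\ell$, $a:=(\xi+\Gamma\Delta)_1$ and $c:=d^2\det\Gamma$.

Since $p$ is a quadratic with leading coefficient $-c$, and is concave with $p(1)=a^2$,
$$\int_{[0,1]\cap\{p>0\}}\frac{d\tau}{\sqrt p}\le\frac\pi{\sqrt c},\qquad\int_{[0,1]\cap\{p>0\}}\frac{|a|\,d\tau}{\sqrt p}\le2 .$$
Hence $\int_0^1\sqrt{p^+}$ is a locally Lipschitz function of $(u,a,c)$ for $c>0$. It is nondecreasing in $c$, nondecreasing in $u$ with slope at most $\pi/(2\sqrt c)$, and $2$-Lipschitz in $a$.

Now $\dot c\le0$ and $\dot u\le g\Lambda\ell$. The Cauchy–Schwarz inequality for $-\dot\Gamma\ge0$ gives $\dot a^2\le g\Lambda\dot\ell$. Therefore
$$\dot\Psi\le\frac\pi2\,sg\ell+2\sqrt{g\Lambda d^2\dot\ell}\ \le\ 2sg\ell+D\dot\ell+\frac{g\Lambda d^2}{D}.\tag{5}$$

It remains to bound $\Lambda d^2$. By (4), $\lambda N_2'^2\le e'$ and $\lambda N_2^2\le e'+\ell$. So the part of the interval between $N_2$ and $N_2'$ on which $\lambda b^2>e'$ has length $d_0\le\sqrt{\ell/\lambda}$. The rest is an interval $[b_0,b_1]$, of length $d_1$, on which
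$$e'-\lambda b^2\ge\lambda(b-b_0)(b_1-b).$$
Thus $\Psi\ge\frac\pi8\sqrt{\Lambda\lambda}\,d_1^2$, and
$$\Lambda d^2\le2\Lambda d_0^2+2\Lambda d_1^2\le2s^2\ell+6s\Psi .$$
Insert this into (5) and use $s\le D$ and $\dot D\ge10sg$. We obtain
$$\frac{d}{dt}(\Psi-D\ell)\le\frac{6sg}{D}(\Psi-D\ell)\quad\text{for almost all }t\ge t_0 .$$
Gronwall's inequality now gives (c). □

## 3. Main results

**Theorem 3.1.** *Let $G_1,\dots,G_m$ be averaged piecewise linear self-mappings of a real Hilbert space $H$ whose set $F$ of common fixed points is nonempty. Then the following statements are equivalent.*

(i) *$R_J$ has the L-closed range property for every nonempty $J\subset\{1,\dots,m\}$.*

(ii) *Every such $R_J$ is metrically subregular at some point of its graph.*

(iii) *For all convex polyhedra $C_1,\dots,C_k$ with $F\cap C_1\cap\dots\cap C_k\neq\emptyset$, every orbit of $\{G_1,\dots,G_m,P_{C_1},\dots,P_{C_k}\}$ has finite length.*

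(iv) *For every closed affine subspace $L\supset F$ of codimension at most three, every orbit of $\{G_1,\dots,G_m,P_L\}$ converges in norm.*

**Proof.** Lemma 2.1 gives (i)⇔(ii). The implication (iii)⇒(iv) holds because $L$ is a convex polyhedron.

(i)⇒(iii). Let $C$ be a nonempty convex polyhedron, and let $Z$ be the common kernel of the functionals defining it. Then $P_C=P_Z+P_{C\cap Z^\perp}P_{Z^\perp}$. Projections onto polyhedra in finite dimensions are piecewise linear [16, Chapter 12]. So $P_C$ is averaged and piecewise linear, and $P_C(x+h)=P_C(x)+h$ for $h\in Z$.

After shrinking $H_1$, adding $P_C$ to the family only adds zero components to the operators $S_J$. Thus (i) is preserved, and it suffices to treat orbits of $\{G_1,\dots,G_m\}$.

Such an orbit is bounded, by (1). By Lemma 2.1 there is $\kappa>0$ such that
$$d(x,F_J)\le\kappa\max_{i\in J}\|x-G_i(x)\|\tag{6}$$
for all nonempty $J$ and all points $x$ of the orbit. Let $\beta$ be a constant for which (1) holds for all the $G_i$.

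We claim that there are constants $K_J$ with the following property. If a segment $x_a,\dots,x_b$ of the orbit uses exactly the indices in $J$, and its longest step has length $\sigma$, then $d(x_a,F_J)\le K_J\sigma$. This is trivial for $J=\emptyset$.

Otherwise let $i$ be the index whose first use comes last, say at the step from $x_c$ to $x_{c+1}$. Put $J':=J\setminus\{i\}$. By induction, $\rho:=d(x_a,F_{J'})\le K_{J'}\sigma$. By (1), $\|x_c-x_a\|\le2\rho$ and $\|x_a-G_j(x_a)\|\le2\rho$ for $j\in J'$. Also $\|x_a-G_i(x_a)\|\le\sigma+4\rho$. Now (6) proves the claim.

We may take $K_J^2>\beta$. Then (1) shows that, for such a segment,
$$d(x_b,F_J)^2\le d(x_a,F_J)^2-\beta\sigma^2\le(1-\beta K_J^{-2})\,d(x_a,F_J)^2.\tag{7}$$

A second induction on $|J|$ shows that a segment which starts at $x_a$ and uses only indices in $J$ has length at most a constant times $d(x_a,F_J)$. Indeed, cut the segment into consecutive minimal parts using all of $J$, and a remainder. Apart from its last step, each part uses a proper subset of $J$. So its length is at most a constant times the distance from its first point to $F_J$. By (7) these distances decrease geometrically. This proves (iii).

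(iv)⇒(i). Suppose that (iv) holds and that some $S_J(H_1)$ is not closed. Take $G,z,r,H_0$ from Lemma 2.2 and $L_0,(j_k),(y_k)$ from Lemma 2.4. By (iv) with $L=H$, the convergence in Lemma 2.2(a) is in norm. As $G$ is nonexpansive, it is uniform on compact sets. Since $j_k\to\infty$, there are numbers $\eta_j>0$ with $\sum_k\eta_{j_k}\le\frac18$.

We choose positive integers $n_j$ and orthonormal vectors $h_j\in H_0$ recursively. Given $h_1,\dots,h_{j-1}$, take $n_j$ so large that
$$\|G^{n_j}(z+w)-z\|\le r\eta_j/2\qquad\forall w\in\operatorname{span}\{h_1,\dots,h_{j-1}\}\text{ with }\|w\|\le r.\tag{8}$$
By Lemma 2.2(c), take a unit vector $h_j\in H_0$, orthogonal to the previous ones, with
$$n_im\|S_Jh_j\|\le2^{-j-1}\eta_i\qquad\forall i\le j.\tag{9}$$

Let $W:\ell^2\to H_0$ be the linear isometry with $Wv_j=h_j$. For $\|y\|\le1$, apply Lemma 2.2(b) with $x=z+rW(I-Q_j)y$ and $h=rWQ_jy$. By (8) and (9),
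$$\|G^{n_j}(z+rWy)-(z+rWQ_jy)\|\le r\eta_j.\tag{10}$$

Let $L:=z+(W(L_0^\perp))^\perp$. This affine subspace has codimension three and contains $F_J\supset F$. Moreover $P_L(z+rWy)=z+rWP_{L_0}y$. Define
$$x_0:=z+rWy_0,\qquad x_k:=G^{n_{j_k}}(P_Lx_{k-1}).$$
The sequence $(x_k)$ is a subsequence of an orbit of $\{G_1,\dots,G_m,P_L\}$, so it converges in norm to some $\bar x$. By (10) and nonexpansiveness,
$$\|x_k-z-rWy_k\|\le r/8\qquad\forall k.$$
Since $\|y_k\|\ge\frac12$, this gives $\|\bar x-z\|\ge3r/8$. But $y_k\in V_{j_k}$ tends weakly to $0$, so it also gives $\|\bar x-z\|\le r/8$. This contradiction proves (i). □

**Remark 3.2.** For a fixed order of nonexpansive mappings, the starting points of norm convergent orbits form a closed set. Hence, when (i) fails, one choice of $L$ and one order give divergence for a nonempty open set of starting points.

The next theorem shows that codimension two would not suffice in (iv). For instance, it applies to the operator $Tv_j=(1-1/j)v_j$ on $\ell^2$, which is averaged and for which $I-T$ does not have closed range.

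**Theorem 3.3.** *Let $T$ be a self-adjoint operator on $H$ with $0\le T\le I$ and $\operatorname{Fix}T=\{0\}$. Let $L$ be a closed subspace of codimension at most two. Then every orbit of $\{T,P_L\}$ converges in norm. The limit is $0$ if $T$ is used infinitely often.*

**Proof.** If $T$ is used finitely often, the orbit is eventually constant. Assume that it is used infinitely often.

*Step 1: reduction to nested projections.* Let $Q(\tau)$ be the spectral projection of $T$ for the interval $(\tau,1]$. Then $T=\int_0^1Q(\tau)\,d\tau$, and $Q(\tau)\to0$ strongly as $\tau\uparrow1$.

Replace the successive occurrences of $T$ by $Q(\tau_1),Q(\tau_2),\dots$, where the $\tau_i$ are independent and uniformly distributed on $(0,1)$. By Fubini's theorem the given orbit is the expectation of the resulting random orbit. Also $\sup_i\tau_i=1$ almost surely. By dominated convergence it suffices to fix $(\tau_i)$ with $\sup_i\tau_i=1$ and to prove that the corresponding orbit $(x_n)$ tends to $0$. Suppose that $\lim\|x_n\|>0$.

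*Step 2: reduction to $\mathbb R^2$.* Write $P_L=I-E^*E$, where the rows of $E:H\to\mathbb R^2$ are an orthonormal basis of $L^\perp$, padded with zeros if necessary. Let $Q$ be an orthogonal projection, and let $A$ be a finite product of $P_L$ and of orthogonal projections $\ge Q$. Then for each $x$ there is $\Delta\in\mathbb R^2$ with
$$QAx=Q(x+E^*\Delta).\tag{11}$$

Let $x_{n_1},x_{n_2},\dots$ be the iterates produced by those $\tau_i$ which exceed all earlier ones. Let $\Pi_1\ge\Pi_2\ge\cdots$ be the corresponding projections, so that $\Pi_j\to0$ strongly. By (11), $x_{n_j}=\Pi_j(x_0+E^*N^j)$ for some $N^j\in\mathbb R^2$.

Restarting the orbit at time $n_j$ from $\Pi_jE^*N^j$ changes all later iterates by at most $\|\Pi_jx_0\|$. Do this for a large $j$, discard finitely many further terms, renumber and rescale. We may then assume that
$$x_{n_j}=\Pi_jE^*N^j,\qquad 1\le\|x_n\|^2\le1+\eta\quad(n\ge n_1),\qquad\eta:=10^{-4},$$
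where $N^{j+1}$ is chosen by (11) so that $\Pi_jx_{n_{j+1}-1}=\Pi_jE^*N^{j+1}$. The matrices $\Gamma^j:=E\Pi_jE^*$ decrease to $0$, and
$$1\le\langle\Gamma^{j+1}N^{j+1},N^{j+1}\rangle\le\langle\Gamma^jN^{j+1},N^{j+1}\rangle\le\langle\Gamma^jN^j,N^j\rangle\le1+\eta.\tag{12}$$

Suppose that some $\Gamma^j$ is singular. From then on $\Gamma^j=\gamma_jww^{\top}$, with a fixed vector $w$ and $0<\gamma_j\to0$. By (12), $|\langle w,N^j\rangle|$ is then nonincreasing. Hence $\langle\Gamma^jN^j,N^j\rangle\to0$, contrary to (12). So all the $\Gamma^j$ are positive definite, and $EE^*=I$.

The matrices $I$ and $EQ(\tau_i)E^*$ are therefore positive definite, and they are totally ordered. They depend on their traces in a monotone and $1$-Lipschitz way. Extend this dependence by continuity, and affinely across gaps. We obtain a path $\Gamma(t)$ as in Lemma 2.5 which passes through all these matrices and satisfies $\operatorname{tr}\Gamma(t)=2\exp(-t)$. Write $\Gamma^j=\Gamma(t_j)$, so that $t_j\uparrow\infty$.

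We have $sg=-\dot\Gamma_{11}/\sqrt{\det\Gamma}$ and $-\operatorname{tr}\dot\Gamma=\operatorname{tr}\Gamma\ge2\sqrt{\det\Gamma}$. After interchanging the two coordinates if necessary, we may assume that
$$\Phi(t)\to\infty.\tag{13}$$

*Step 3: admissibility.* Let $I=Q^0\ge Q^1\ge\dots\ge Q^k$, where $Q^1,\dots,Q^k$ are among the $Q(\tau_i)$. Let $A$ be a product of these projections and $P_L$, and let $x=Q^kx$. We claim that $(Ex,\Delta)$ is admissible at the time $t$ with $\Gamma(t)=EQ^kE^*$, where $\Delta$ is the unique vector with $Q^kAx=x+Q^kE^*\Delta$.

For $k=0$ this is Lemma 2.5(a). For $k>0$, split $Q^kA$ into factors $Q^kA'$, where $A'$ involves only $P_L,Q^0,\dots,Q^{k-1}$. Each factor acts on a vector in the range of $Q^k$, and on this vector it produces the same $\Delta$ as $Q^{k-1}A'$. By induction and Lemma 2.5(c), its pair is admissible at $t$. Lemma 2.5(b) now proves the claim.

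In particular, $(\Gamma^jN^j,\,N^{j+1}-N^j)$ is admissible at $t_j$.

*Step 4: a Lyapunov function.* Put $N(t):=N^{j+1}$ on $(t_j,t_{j+1})$, and regard $N$ as jumping from $N^j$ to $N^{j+1}$ at $t_j$. Several jumps may occur at one time, but only finitely many occur in a bounded interval. Let
$$e:=\langle\Gamma N,N\rangle,\qquad v:=\lambda N_2^2,\qquad f:=\min\{v,0.9\},\qquad h:=-\dot\lambda/\lambda .$$
By (12), $e$ is nonincreasing and takes values in $[1,1+\eta]$. Between jumps put $\sigma:=-\dot e$. There we have $\dot v=-hv$ and $\dot s=s(h-g)/2$.

Decompose
$$N=\frac{(\Gamma N)_1}{\Lambda}\,(1,0)+N_2\Big(-\frac{\Gamma_{12}}{\Lambda},\,1\Big).$$
In the seminorm defined by $-\dot\Gamma$, the squared lengths of these three vectors are $\sigma$, $(e-v)g$ and $vh$. Here we use (4) and differentiate $\lambda=\Gamma_{22}-\Gamma_{12}^2/\Lambda$, which also shows that $h\ge0$. By the triangle inequality,
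$$(e-v)g\le2vh+2\sigma,\qquad vh\le2(e-v)g+2\sigma.\tag{14}$$

Where $v<0.9$, the first inequality gives
$$g\le20(vh+\sigma),\tag{15}$$
and therefore
$$\frac d{dt}(sf)=-\frac{sv(h+g)}2\le-\frac{sg}{40}+s\sigma .$$
Where $v\ge0.9$, the second inequality gives $0.9h\le0.4g+2\sigma$, so $\frac d{dt}(sf)\le-sg/4+s\sigma$ almost everywhere on that set. In both cases
$$\frac d{dt}\Big(sf+\frac\Phi{40}\Big)\le D\sigma .\tag{16}$$

At a jump, $e$ drops by $\ell$ to a value $e'\ge1$. The derivative of $y\mapsto\min\{y^2,0.9\}$ is at most $6\sqrt{(e'-y^2)^+}$ in absolute value. Substituting $y=\sqrt\lambda\,b$ in the definition of $\Psi$ and using Step 3, we see that the jump $[f]$ of $f$ satisfies
$$s\,|[f]|\le6\Psi\le6D\ell.\tag{17}$$

The total decrease of $e$ is at most $\eta$, and $D$ is nondecreasing. By (16) and (17) there is a constant $C_0$ with $sf+\Phi/40\le C_0+6\eta D$ for $t>t_1$. Hence
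$$sf+\Phi/80\le C_0+6\eta\,\bar s .$$
By (13), $\bar s\to\infty$, so the right side is at most $10^{-3}\bar s$ for all large $t$. Also $\dot s\ge-\dot\Phi/2$, so $s\ge\bar s-\Phi/2$. Consequently, for all large $t$,
$$\Phi\le\bar s/10,\qquad s\ge\bar s/2,\qquad D\le4s,\qquad v=f<0.9 .$$

For these $t$, (17) shows that the jumps of $v$ have total size at most $24\eta$. Since $\dot v=-hv$ between jumps and $v\ge0$, we get $\int^\infty vh<\infty$. Then (15) gives $\int^\infty g<\infty$. So $\Lambda(t)$ has a positive limit, which contradicts $\Lambda\le\operatorname{tr}\Gamma\to0$. □

We finish with the consequences for subspaces. The first is a converse of Bauschke's theorem [2].

**Corollary 3.4.** *Let $U_1,\dots,U_m$ be closed subspaces of $H$. Then $\sum_{i\in J}U_i^\perp$ is closed for every nonempty $J\subset\{1,\dots,m\}$ if and only if, for every closed subspace $L$ of codimension at most three, all orbits of $\{P_{U_1},\dots,P_{U_m},P_L\}$ converge in norm.*

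**Proof.** For $G_i=P_{U_i}$ the mapping $R_J$ is linear, and the range of its adjoint is $\sum_{i\in J}U_i^\perp$. Apply the closed range theorem and Theorem 3.1. □

**Corollary 3.5.** *Let $U$ and $V$ be closed subspaces of $H$.*

(a) *If $U+V$ is not closed, then there is a closed subspace $U'$ of codimension three in $U$ such that some orbit of $\{P_U,P_V,P_{U'}\}$ does not converge in norm. The same holds with $U'$ replaced by $U'+U^\perp$, which has codimension three in $H$.*

(b) *If $U\cap V=\{0\}$ and $U'$ is a closed subspace of codimension at most two in $U$, then every orbit of $\{P_U,P_V,P_{U'}\}$ converges in norm.*

**Proof.** On the Hilbert space $U$ consider $T:=P_UP_V|_U$. It is self-adjoint, $0\le T\le I$, and $\operatorname{Fix}T=U\cap V$.

(a) We have $I-T=A^*A$ with $A:=P_{V^\perp}|_U$. The range of $A$ is not closed, because $U+V$ is not. So the range of $I-T$ is not closed.

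The powers of $T$ converge strongly. Hence the construction in the proof of (iv)⇒(i) gives a subspace $U'$ of codimension three in $U$ and a divergent orbit of $\{T,P_{U'}\}$ in $U$. This orbit is a subsequence of an orbit of $\{P_U,P_V,P_{U'}\}$ in which $P_{U'}$ is applied only to points of $U$. On $U$ the projections onto $U'$ and $U'+U^\perp$ coincide.

(b) If $P_V$ is used only finitely often, or at all but finitely many steps, the orbit is eventually constant. Otherwise, since $P_{U'}P_V=P_{U'}T$ on $U$, the orbit has a subsequence in common with an orbit of $\{T,P_{U'}\}$ that uses $T$ infinitely often. This subsequence tends to $0$ by Theorem 3.3. As the norms are nonincreasing, so does the whole orbit. □

We do not know whether an orbit of $\{P_U,P_V,P_L\}$ can diverge when $L$ has codimension one or two and is in arbitrary position relative to $U$ and $V$.
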